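\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{axiom}{Axiom}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\bS}{\bar S}

\title{A Characterization of Power in Sharing Networks\\ without Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleandri, Ciardiello and Di Liddo measure the power of a firm in a network with \emph{a priori} unions by a two-parameter family of indices that prices its licenses and sublicenses. They propose seven axioms as a characterization of this family. We first find all solutions of these axioms, with Union Indifference applied to unions other than the firm's own. On $n\ge3$ firms the solutions form a space of dimension $\lfloor 3n/2\rfloor-2$, so the proposed characterization holds only for $n=3$.

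We then characterize the family, for every fixed $n\ge4$, by five independent axioms. Linearity, Constant Increment and Balancedness are dropped, the anonymity and neighborhood axioms are weakened, and Union Indifference is strengthened. The one new requirement is that total power be some function, otherwise arbitrary, of the numbers of licenses and sublicenses in the network. The bound $n\ge4$ is sharp. A monotone form of the requirement gives exactly the non-negative coefficients. A form for groups of sectors gives a characterization by three axioms for every $n\ge3$.
\end{abstract}

\section{Introduction}

A firm that licenses a technology to another sector gains influence in two ways. It reaches its licensees, and through their sublicenses it reaches their partners. The second kind of influence is shared with the rivals that supply the same licensees. \citet{ACD} model this situation by an undirected graph whose nodes are partitioned into sectors, or \emph{a priori} unions, in the tradition of \citet{Myerson} and \citet{Owen}. Their $(\alpha,\beta)$-power index values a license at $\alpha$ and a sublicense at $\beta$, and they show that it is the Shapley value of an associated game. Their main axiomatic result states that seven axioms force a power index to belong to this family. We know of no other axiomatization of it.

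Three of the seven axioms are additive identities. Linearity makes a firm's power a sum over its external links, Constant Increment gives successive sublicenses the same worth, and Balancedness equates the power of the center of a star with that of its leaves. Much of the formula is therefore present in the assumptions. Our aim is to derive the formula without any of these identities.

In Section~\ref{sec:model}, we recall the model and define the numbers of licenses and sublicenses of a sector.

In Section~\ref{sec:seven}, we determine all indices that satisfy the seven axioms. The coefficients turn out to be free to vary with the size of a firm's sector. Thus Theorems~21 and~22 of \citet{ACD} fail as soon as there are four firms, and any correct characterization must use a requirement that the seven axioms do not imply.

In Section~\ref{sec:main}, we give our main result. The added requirement, Count Sufficiency, says that two networks with the same numbers of licenses and sublicenses carry the same total power. It concerns one number per network, and it does not say how that number depends on the counts. For $n\ge4$ firms, it characterizes the family together with Edge Nullity, weakened anonymity and neighborhood axioms, and a strengthened Union Indifference. Additivity over links, the constancy of the two prices and the equal sharing of sublicenses all become conclusions. We also obtain a characterization by three axioms for $n\ge3$.

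Equal division of a node's weight among its neighbors is the principle of the $\beta$-measure of \citet{BG} and \citet{BBHO}, whose axioms prescribe the sum of the indices. \citet{BJT} describe centrality measures as functions of nodal statistics and obtain linear formulas with an additivity axiom. The removal of additivity from the axioms of the Shapley value is due to \citet{Young}, and \citet{BM} study a variant with a modified efficiency axiom. We adapt Young's induction to divide the power of a sector among its members. Most of our work goes into finding the power of the sectors. This leads to a Cauchy-type equation on the finite set of counts that $n$ firms can realize. Since the set of firms is fixed, the equation cannot be solved by placing networks side by side.

The proofs are collected in the Appendix.

\section{Power indices and counts in sharing networks}\label{sec:model}

Fix a set $N=\{1,\dots,n\}$ of firms, or nodes, with $n\ge3$. A link is an unordered pair of distinct nodes, written $ij$. A \emph{network} is a pair $(E,\Pi)$, where $E$ is a set of links and $\Pi$ is an unordered partition of $N$ into at least two non-empty \emph{unions}. The set of networks is $\mathcal G(N)$. A \emph{power index} is a map $\phi:\mathcal G(N)\to\mathbb R^n$, and $\sum_{i\in N}\phi_i(E,\Pi)$ is the \emph{total power} of the network.

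\paragraph{Preliminary notation}
For a network $(E,\Pi)$, a node $i$ and a set $S\subseteq N$, we write:
\begin{itemize}
\item[-] $\bS=N\setminus S$;
\item[-] $S^i$ for the union containing $i$, and $S^{-i}=N\setminus S^i$;
\item[-] $N(i,S)$ for the set of neighbors of $i$ in $S$, and $d_i(S)=|N(i,S)|$;
\item[-] $d_i=d_i(N)$ and $d_i^{\ext}=d_i(S^{-i})$.
\end{itemize}
A link is \emph{external} if it joins two unions and \emph{internal} otherwise. The nodes of $N(i,S^{-i})$ are the \emph{external neighbors} of $i$. The \emph{discrete} partition consists of singletons.

\begin{definition}[\citealp{ACD}]
For $(\alpha,\beta)\in\mathbb R^2$, the $(\alpha,\beta)$-power index is
\[
\varphi_i^{(\alpha,\beta)}(E,\Pi)=\alpha\,d_i^{\ext}+\beta\sum_{j\in N(i,S^{-i})}\frac{d_j(S^{-i})}{d_j(S^i)} .
\]
\end{definition}

\begin{definition}
Given $E$, the numbers of \emph{licenses} and of \emph{sublicenses} of a set $\emptyset\ne S\subsetneq N$ are
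\[
x(S)=\sum_{i\in S}d_i(\bS),\qquad y(S)=\sum_{j\in\bS:\ d_j(S)>0}d_j(\bS).
\]
The \emph{counts} of a network $(E,\Pi)$ are the pair $(\epsilon,\sigma)$, where
\[
\epsilon=\tfrac12\sum_{S\in\Pi}x(S),\qquad \sigma=\sum_{S\in\Pi}y(S).
\]
\end{definition}

Thus $\epsilon$ is the number of external links, each of which carries one license in either direction. When the index is summed over a union $S$, a node $j\in\bS$ appears $d_j(S)$ times. Hence
\begin{equation}\label{eq:totals}
\sum_{i\in S}\varphi_i^{(\alpha,\beta)}(E,\Pi)=\alpha x(S)+\beta y(S),\qquad
\sum_{i\in N}\varphi_i^{(\alpha,\beta)}(E,\Pi)=2\alpha\epsilon+\beta\sigma .
\end{equation}
The second identity is Proposition~16 of \citet{ACD}.

\section{On the solutions of the seven axioms}\label{sec:seven}

A \emph{unanimity graph} is a network with two unions whose links form a star and include an external link. The axioms of \citet{ACD} are the following.

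\begin{description}
\item[Edge Nullity (EN).] $\phi_i(\emptyset,\Pi)=0$ for all $i$ and $\Pi$.
\item[Inter-Union Neighborhood (IUN).] $\phi_i(E,\Pi)=\phi_i(E_i^*,\Pi)$, where $E_i^*$ consists of the links of $E$ incident to an external neighbor of $i$.
\item[Anonymity (A).] $\phi_{\pi i}(\pi E,\pi\Pi)=\phi_i(E,\Pi)$ for every permutation $\pi$ of $N$.
\item[Linearity (Li).] If $d_i^{\ext}\ge1$, then $\phi_i(E,\Pi)=\sum_{j\in N(i,S^{-i})}\phi_i(E^{i,j},\Pi)$, where $E^{i,j}$ is obtained by deleting all external links of $i$ except $ij$.
\item[Union Indifference (UI).] $\phi_i$ is unchanged by the merger of two unions other than $S^i$, provided one of them contains no neighbor of $i$.\footnote{The wording in \citet{ACD} does not exclude that the union without neighbors of $i$ is $S^i$ itself, but their verification of the axiom treats only the case stated here. Under the wider reading no non-zero $\varphi^{(\alpha,\beta)}$ satisfies the axiom. Indeed, merging $\{1\}$ and $\{2\}$ in the discrete partition forces $\alpha=0$ for $E=\{12\}$, and $\alpha+\beta=0$ for $E=\{12,23\}$.}
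\item[Constant Increment (ConI).] Fix a partition $\Pi$ into two unions and two nodes $j\ne k$ of the same union. The sum
\[
\sum_{i\in N(j,S^{-j})}\big[\phi_i(E\cup\{jk\},\Pi)-\phi_i(E,\Pi)\big]
\]
is the same for all unanimity graphs $(E,\Pi)$ in which $jk\notin E$ and every external link is incident to $j$.
\item[Balancedness (Ba).] If all links of a unanimity graph are external and incident to $j$, then $\phi_j(E,\Pi)=\sum_{i\in N(j,S^{-j})}\phi_i(E,\Pi)$.
\end{description}

Theorem~21 of \citet{ACD} asserts that these axioms imply $\phi=\varphi^{(\alpha,\beta)}$ for some $(\alpha,\beta)\in\mathbb R^2$. The next result gives their exact set of solutions.

\begin{theorem}\label{thm:seven}
Let $n\ge3$. A power index $\phi$ satisfies EN, IUN, A, Li, UI, ConI and Ba if and only if there are real numbers $\alpha_s,\beta_s$, $1\le s\le n-1$, with $\alpha_s=\alpha_{n-s}$ and $\beta_{n-1}=0$, such that
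\[
\phi_i(E,\Pi)=\varphi_i^{(\alpha_s,\beta_s)}(E,\Pi)\qquad\text{whenever }|S^i|=s .
\]
These numbers are unique. The solutions form a vector space of dimension $\lfloor 3n/2\rfloor-2$, which equals $2$ only for $n=3$.
\end{theorem}

The condition $\beta_{n-1}=0$ is a normalization, since a union of size $n-1$ has no sublicenses.

\begin{example}
The index $\phi_i=|S^i|\,|S^{-i}|\,d_i^{\ext}$ satisfies the seven axioms. Let $n\ge4$ and $E=\{12\}$. Firm $1$ has power $n-1$ if $S^1=\{1\}$, and power $2(n-2)$ if $S^1=\{1,3\}$. An $(\alpha,\beta)$-power index gives $\alpha$ in both cases. The index $\phi$ is non-negative and its increments in ConI are zero, so it is also a counterexample to the non-negative version, Theorem~22 of \citet{ACD}.
\end{example}

The gap in the original argument first appears in its Step~1, where Anonymity is used to make the value of a single link independent of the partition. Permutations preserve the sizes of unions, so Anonymity cannot do this. Theorem~\ref{thm:seven} suggests a direct repair.

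\begin{corollary}\label{cor:repair}
Let $n\ge3$. The $(\alpha,\beta)$-power indices are exactly the indices that satisfy the seven axioms and are unchanged when a node without links moves from a non-singleton union to another union.
\end{corollary}

This repair uses eight axioms and keeps all three additive identities. We now dispense with them.

\section{On the axiomatic representation without Linearity}\label{sec:main}

We retain Edge Nullity and add four axioms.

\begin{axiom}[Rival Independence (RI)]
If $km\in E$, $k\in S^i$ and $m\notin N(i,S^{-i})$, then $\phi_i(E\setminus\{km\},\Pi)=\phi_i(E,\Pi)$.
\end{axiom}

A firm is unaffected by links inside its own sector, and by the dealings of its rivals with firms that it does not supply. Such a deletion leaves $E_i^*$ unchanged, so IUN implies RI. Unlike IUN, the axiom sets no limit on the distance from which power can be drawn.

\begin{axiom}[Equal Treatment (ET)]
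If the transposition of $i$ and $j$ preserves both $E$ and $\Pi$, then $\phi_i(E,\Pi)=\phi_j(E,\Pi)$.
\end{axiom}

This is a special case of Anonymity. It compares two interchangeable firms in one network, and never compares different networks.

\begin{axiom}[Strong Union Indifference (SUI)]
$\phi_i$ is unchanged by the merger of any two unions other than $S^i$.
\end{axiom}

It matters to a firm who its rivals are, but not how the other firms are classified. The axiom is UI without its proviso. It follows from EN, IUN, Li and UI, by identity \eqref{eq:stars} in the Appendix. So far, then, we have assumed only consequences of the seven axioms.

\begin{axiom}[Count Sufficiency (CS)]
Two networks with the same counts $(\epsilon,\sigma)$ have the same total power.
\end{axiom}

This axiom expresses the homogeneity of the market. Aggregate power depends on the volume of licensing and of sublicensing, and not on where these take place. The axiom by itself allows any returns to scale and any interaction between the two volumes.

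\begin{theorem}\label{thm:suff}
For $n\ge3$ and $(\alpha,\beta)\in\mathbb R^2$, the index $\varphi^{(\alpha,\beta)}$ satisfies EN, RI, ET, SUI and CS.
\end{theorem}

\begin{theorem}\label{thm:indep}
For $n\ge4$, the axioms EN, RI, ET, SUI and CS are logically independent.
\end{theorem}

Our main result is the converse of Theorem~\ref{thm:suff}.

\begin{theorem}\label{thm:main}
Let $n\ge4$, and let $\phi$ satisfy EN, RI, ET, SUI and CS. Then $\phi=\varphi^{(\alpha,\beta)}$ for a unique $(\alpha,\beta)\in\mathbb R^2$.
\end{theorem}

Both the bound on $n$ and the strong form of Union Indifference are needed.

\begin{proposition}\label{prop:sharp}
The conclusion of Theorem~\ref{thm:main} fails for $n=3$. It also fails, for every $n\ge4$, if SUI is replaced by UI.
\end{proposition}

\citet{ACD} ask for further axiomatic work on indices whose sum varies with the network. The following consequence applies to any such sum, whether or not it is a function of the counts.

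\begin{corollary}\label{cor:total}
Let $n\ge4$. Two indices that satisfy EN, RI, ET and SUI, and that have the same total power in every network, are equal.
\end{corollary}

For instance, let $p_t(j,S)$ be the number of paths with $t$ links that start at $j$ and stay in $S$. For any real $\alpha,\gamma_1,\gamma_2,\dots$, the index
\[
\phi_i=\alpha\,d_i^{\ext}+\sum_{j\in N(i,S^{-i})}\frac{1}{d_j(S^i)}\sum_{t\ge1}\gamma_t\,p_t(j,S^{-i})
\]
prices chains of sublicenses of every length. It satisfies the four axioms of Corollary~\ref{cor:total}, so for $n\ge4$ these axioms and its total power characterize it.

Non-negative coefficients are obtained from a monotone form of CS.

\begin{axiom}[Count Monotonicity (CM)]
If both counts of one network are at least those of another, then its total power is at least as large.
\end{axiom}

\begin{theorem}\label{thm:pos}
Let $n\ge4$. A power index satisfies EN, RI, ET, SUI and CM if and only if it equals $\varphi^{(\alpha,\beta)}$ for some $(\alpha,\beta)\in\mathbb R^2_{\ge0}$.
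\end{theorem}

Finally, if the idea of CS is applied to every group of sectors, then EN and SUI can be omitted and the case of three firms is covered too.

\begin{axiom}[Group Count Sufficiency (GCS)]
There is a function $G$ such that, for every network $(E,\Pi)$ and every non-empty $Q\subseteq\Pi$,
\[
\sum_{S\in Q}\sum_{i\in S}\phi_i(E,\Pi)=G\Big(\sum_{S\in Q}x(S),\sum_{S\in Q}y(S)\Big).
\]
\end{axiom}

\begin{theorem}\label{thm:three}
Let $n\ge3$. A power index satisfies RI, ET and GCS if and only if it equals $\varphi^{(\alpha,\beta)}$ for some $(\alpha,\beta)\in\mathbb R^2$. The three axioms are logically independent.
\end{theorem}

\section*{Concluding Remarks}

The seven axioms of \citet{ACD} determine the shape of the power index but let its coefficients depend on sector size. With at least four firms, Count Sufficiency and four qualitative axioms determine both the shape and the uniformity of the coefficients. In particular, under those four axioms an index cannot have a total power that is a non-linear function of the two counts. We leave open whether the same holds for weighted networks, or when total power may also depend on the numbers of longer sublicensing chains.

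\section*{Appendix: Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:seven}]
Take an index of the stated form. It is a sum, over the external neighbors $j$ of $i$, of terms that depend only on $|S^i|$, $d_j(S^i)$ and $d_j(S^{-i})$. This gives EN, IUN, A, Li and UI. In ConI and Ba, put $s=|S^{-j}|$ and $a=d_j^{\ext}$. Each of the $a$ external neighbors of $j$ has $j$ as its only external neighbor. In ConI each of them gains $\beta_s/a$, so the sum is $\beta_s$. In Ba the two sides are $a\alpha_{n-s}$ and $a\alpha_s$, which are equal.

Conversely, let $\phi$ satisfy the seven axioms, and let $E^j$ be the set of links of $E$ incident to $j$. If $j$ is an external neighbor of $i$, then $(E^{i,j})_i^*=E^j$. In $E^j$ the only neighbor of $i$ is $j$, so UI lets us merge all unions other than $S^i$ into $S^j$. By Li and IUN, and by IUN and EN when the sum is empty,
\begin{equation}\label{eq:stars}
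\phi_i(E,\Pi)=\sum_{j\in N(i,S^{-i})}\phi_i\big(E^j,\{S^i,S^{-i}\}\big).
\end{equation}
By A, the term for $j$ depends only on $s=|S^i|$, $a=d_j(S^i)$ and $b=d_j(S^{-i})$. Call it $f_s(a,b)$, where $1\le a\le s$ and $0\le b\le n-s-1$. Put $\alpha_s=f_s(1,0)$ and, for $s\le n-2$, $\beta_s=f_s(1,1)-f_s(1,0)$.

Axiom Ba gives $af_s(a,0)=a\alpha_{n-s}$. Hence $\alpha_s=\alpha_{n-s}$ and $f_s(a,0)=\alpha_s$. Axiom ConI gives $a[f_s(a,b+1)-f_s(a,b)]=\beta_s$. Therefore $f_s(a,b)=\alpha_s+\beta_s\,b/a$, as required. The coefficients are determined by the values $f_s(1,0)$ and $f_s(1,1)$, and $\lfloor n/2\rfloor+(n-2)$ of them are free.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:repair}]
Nodes without links play no role in $\varphi^{(\alpha,\beta)}$. For the converse, apply Theorem~\ref{thm:seven} and consider networks with two unions. If $E=\{12\}$ and $2\notin S^1$, moves of the other nodes give $S^1$ every size from $1$ to $n-1$. So $\alpha_s$ is constant. If $E=\{12,23\}$ and $2,3\notin S^1$, they give every size from $1$ to $n-2$. So $\beta_s$ is constant for $s\le n-2$.
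\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:suff}]
The index satisfies EN, IUN and A, hence RI and ET. Its formula involves $\Pi$ only through $S^i$, which gives SUI. Axiom CS follows from \eqref{eq:totals}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:indep}]
Each index below violates the named axiom and satisfies the other four.

\smallskip\noindent\textbf{(EN):} $\phi_i=1$.

\smallskip\noindent\textbf{(RI):} $\phi_i=x(S^i)/|S^i|$. A union $S$ has total $x(S)$, so CS holds, and EN, ET and SUI are clear. If $S^1=\{1,2\}$ and $E=\{23\}$, deleting $23$ changes $\phi_1$.

\smallskip\noindent\textbf{(ET):} Let $\phi_i$ be the sum of $d_j$ over those external neighbors $j$ for which $i=\min N(j,S^i)$. Axioms EN, IUN and SUI hold. A union $S$ has total $x(S)+y(S)$, so CS holds. If $S^1=\{1,2\}$ and $E=\{13,23\}$, then $\phi_1=2$ and $\phi_2=0$.

\smallskip\noindent\textbf{(SUI):} If $\Pi=\{\{j\},N\setminus\{j\}\}$ and $d_j=n-1$, put $\phi_j=n-1$ and $\phi_i=-1$ for $i\ne j$. In every other network put $\phi=0$. The index is anonymous, satisfies EN, and has total power zero. For such a partition, RI is vacuous for $j$. For $i\ne j$, it allows the deletion of a link at $j$ only if $ij\notin E$, and then $d_j<n-1$ both before and after. So RI holds. A node of degree $n-1$ in the discrete partition shows that SUI fails.

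\smallskip\noindent\textbf{(CS):} $\phi_i=(d_i^{\ext})^2$. The other four axioms are clear. With the discrete partition, $\{12,34\}$ has counts $(2,0)$ and total power $4$. With $\Pi=\{\{1\},N\setminus\{1\}\}$, the set $\{12,13\}$ has counts $(2,0)$ and total power $6$.
\end{proof}

The proof of the main theorem rests on two lemmas. The first adapts the induction of \citet{Young}.

\begin{lemma}\label{lem:young}
Let $n\ge3$. Two indices that satisfy RI and ET, and that have the same sum over every union of every network, are equal.
\end{lemma}

\begin{proof}
Their difference $\psi$ satisfies RI and ET. Fix $\Pi$ and $S\in\Pi$. We show by induction on $|E|$ that $\psi_i(E,\Pi)=0$ for $i\in S$. Let $D$ be the set of $i\in S$ for which RI allows no deletion; for $E=\emptyset$ we have $D=S$. If $i\in S\setminus D$, then $\psi_i=0$ by RI and induction. If $D\ne\emptyset$, there is no link inside $S$, and each node of $D$ is adjacent to every neighbor of every node of $S$. The nodes of $D$ thus have the same neighbors, and ET gives them the same value. Since $\psi$ sums to zero over $S$, this value is zero.
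\end{proof}

The second lemma determines the power of the sectors.

\begin{lemma}\label{lem:sector}
Let $n\ge4$. Suppose that real numbers $\Phi(E,S)$, defined for all link sets $E$ and all $\emptyset\ne S\subsetneq N$, satisfy:
\begin{itemize}
\item[(a)] $\Phi(E,S)$ does not depend on the links inside $S$;
\item[(b)] there is a function $h$ with $\sum_{S\in\Pi}\Phi(E,S)=h(\epsilon,\sigma)$ for every network $(E,\Pi)$;
\item[(c)] $\Phi(\emptyset,S)=0$ for all $S$, and $\Phi(\{ij\},\{i\})=\Phi(\{ij\},\{j\})$ for all $i\neq j$.
\end{itemize}
Then there are $\alpha,\beta\in\mathbb R$ with $\Phi(E,S)=\alpha x(S)+\beta y(S)$ for all $E$ and $S$.
\end{lemma}

\begin{proof}
Put $\alpha=h(1,0)/2$ and $\beta=h(1,1)-h(1,0)$. The function $\alpha x+\beta y$ satisfies (a)--(c). After subtracting it we may assume $h(1,0)=h(1,1)=0$, and we must prove $\Phi=0$.

The \emph{cut} of $(E,S)$ is the set $B$ of links of $E$ between $S$ and $\bS$. Its size $k=x(S)\le\lfloor n^2/4\rfloor$ is the \emph{level} of $S$. A node is \emph{active} if it is incident to a link of $B$. We say that \emph{level $k$ vanishes} if $\Phi(E,S)=0$ whenever $x(S)=k$, and we prove this by induction on $k$. We write, for example, $12|3|4$ for the partition $\{\{1,2\},\{3\},\{4\}\}$.

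Two counting facts are used throughout. First, let $u_j$ be the number of unions other than $S^j$ that contain a neighbor of $j$. Then
\begin{equation}\label{eq:weight}
\sigma=\sum_{j\in N}\big(u_jd_j-d_j^{\ext}\big).
\end{equation}
So adding an internal link $jl$ leaves $\epsilon$ unchanged and raises $\sigma$ by its \emph{weight} $u_j+u_l$.

Second, fix a cut for which $\bS$ has $q\ge1$ active and $c$ inactive nodes. A link inside $\bS$ contributes to $y(S)$ the number of its active endpoints. As these links vary, $y(S)$ takes exactly the even values in $[0,q(q-1)]$ if $c=0$, and all integer values in $[0,q(q-1+c)]$ if $c\ge1$.

\paragraph{STEP 1: Networks with two unions.}
Let $B$ be the cut of $(E,S)$ and $k=|B|$. Apply (b) to the partition $\{S,\bS\}$, first with $B$, and then with $E$ minus its links inside $S$. By (a),
\begin{align}
\Phi(B,S)+\Phi(B,\bS)&=h(k,0),\label{eq:sides}\\
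\Phi(E,S)&=\Phi(B,S)+h(k,y(S))-h(k,0).\label{eq:reduce}
\end{align}
Adding \eqref{eq:reduce} for $S$ and for $\bS$ gives
\begin{equation}\label{eq:add}
h\big(k,y(S)+y(\bS)\big)=h(k,y(S))+h(k,y(\bS))-h(k,0).
\end{equation}
Put $v_k=h(k,2)-h(k,0)$ and $z_k=h(k,1)-h(k,0)$ whenever these counts occur, and define
\[
L_k(2t)=tv_k,\qquad L_k(2t+1)=tv_k+z_k .
\]
Suppose that $S$ has at least two active nodes. If the only link inside $S$ joins two of them, then $y(\bS)=2$. So \eqref{eq:add} gives $h(k,y+2)=h(k,y)+v_k$ for every value $y$ of $y(S)$ attainable with this cut. If $y\ge2$ is attainable, so is $y-2$. Hence, at every level,
\begin{equation}\label{eq:slope}
\Phi(E,S)-\Phi(B,S)=h(k,y(S))-h(k,0)=L_k(y(S))
\end{equation}
whenever $S$ has at least two active nodes.

Now suppose that some cut of size $k$ has $a\ge2$ and $b\ge2$ active nodes on its two sides, and put $M=a(a-1)+b(b-1)$. Apply \eqref{eq:add} and \eqref{eq:slope} with at most one of $y(S),y(\bS)$ odd. We obtain
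\begin{equation}\label{eq:range}
h(k,\sigma)=h(k,0)+L_k(\sigma)\quad
\begin{cases}
\text{for all even }\sigma\in[0,M],\\
\text{for all integers }\sigma\in[0,M+2]\text{ if some node is inactive.}
\end{cases}
\end{equation}
Since $M-ab=(a-b)^2+(a-1)(b-1)-1$, we have $M\ge ab\ge k$. Moreover $M\ge ab+1$ unless $a=b=2$.

\paragraph{STEP 2: Levels $0$ and $1$.}
Level $0$ vanishes by (c) and \eqref{eq:reduce}. Take $S=\{1,2\}$ with cut $\{13\}$ and internal link $12$. Then \eqref{eq:add} gives $h(1,y+1)=h(1,y)$ for $0\le y\le n-3$. So $h(1,y)=0$ for $0\le y\le n-2$, which covers every value of $y(S)$ at level $1$.

For $E=\{ij\}$, the discrete partition and (c) give $\Phi(E,\{i\})=\Phi(E,\{j\})=0$. If $S$ contains exactly one of $i,j$, the partition into $S$ and singletons then gives $\Phi(E,S)=0$. By \eqref{eq:reduce}, level $1$ vanishes.

\paragraph{STEP 3: Splitting one side of a cut.}
Let $k\ge2$, and suppose that all lower levels vanish. Let $B$ be a cut of size $k$ with at least two active nodes in $\bS$, and let $j$ be one of them. Consider the network $(B,\{S,\{j\},\bS\setminus\{j\}\})$. Its last two unions have level less than $k$. A node $i\in S$ has $u_i=2$ exactly when $ij\in B$ and $d_i\ge2$, and every other active node has $u=1$. By \eqref{eq:weight}, the second count of this network is
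\[
\sigma_j=\sum_{i\in S:\ u_i=2}d_i\le k .
\]
By (a) and (b), if $w$ is the weight of any link that can be added inside $S$, then
\begin{equation}\label{eq:split}
\Phi(B,S)=h(k,\sigma_j)\qquad\text{and}\qquad \Phi(B,S)=h(k,\sigma_j+w).
\end{equation}
Every cut of size $k\ge2$ has two active nodes on at least one side, so this step applies to at least one of $S$ and $\bS$.

\paragraph{STEP 4: Level $2$.}
Two disjoint links with the discrete partition give $h(2,0)=0$. For a cut made of two disjoint links, $\sigma_j=0$ and the link between the active nodes of $S$ has weight $2$. So \eqref{eq:split} gives $h(2,2)=0$, that is, $v_2=0$. For any cut of size $2$ we have $\sigma_j\in\{0,2\}$. By \eqref{eq:split} and \eqref{eq:sides}, $\Phi(B,S)=0$ on both sides. Thus $\Phi(E,S)=h(2,y(S))$ at level $2$, where $y(S)\le2(n-2)$.

Let $n\ge5$, and take a cut made of two disjoint links with $|S|=3$. A link of weight $1$ can be added inside $S$, so $z_2=0$ by \eqref{eq:split}. With this cut, $y(S)$ takes every even value in $[0,2(n-4)]$, and $y(\bS)$ takes every integer value in $[0,4]$. By \eqref{eq:add} and \eqref{eq:slope}, $h(2,\sigma)=0$ for $0\le\sigma\le2(n-2)$. So level $2$ vanishes.

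Let $n=4$. Then $h(2,4)=0$ by \eqref{eq:range}. Also $h(2,3)=h(2,1)$, by \eqref{eq:add} for $E=\{12,13,23,34\}$ and $S=\{1,2\}$. So at level $2$, $\Phi(E,S)$ equals $z_2$ if $y(S)$ is odd and $0$ otherwise.

\paragraph{STEP 5: The case $n=4$.}
Write $z=z_2$ and $v=v_3$. A cut of size $3$ is a star or a path, and a cut of size $4$ is a cycle.

A triangle with the discrete partition gives $h(3,6)=0$. A star with three links and the discrete partition has the same counts. Hence $\Phi(B,\{i\})=0$ when $B$ is this star and $i$ is its center. By \eqref{eq:reduce} and \eqref{eq:range}, a singleton of level $3$ therefore has $\Phi=v$ if $y=2$, and $\Phi=2v$ if $y=4$.

For $B=\{12,23,34\}$, the partition $13|2|4$ gives $\Phi(B,\{1,3\})+z=h(3,2)$. The same computation applies to either side of any path cut. So all these sides have a common value $\lambda=h(3,2)-z$. By \eqref{eq:sides}, $h(3,0)=2\lambda$, and hence $z=\lambda+v$.

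Let $P=\{12,13,23,14\}$ and $P'=P\cup\{34\}$. The values found so far give the following sums, listed in the order of the unions.
\begin{center}
\begin{tabular}{cccc}
\toprule
Links & Partition & Counts & $\sum_{S\in\Pi}\Phi(E,S)$\\
\midrule
$P$ & $12|3|4$ & $(3,5)$ & $\lambda+z+0$\\
$P$ & $1|23|4$ & $(3,5)$ & $v+z+0$\\
$P$ & $1|2|3|4$ & $(4,10)$ & $v+z+z+0$\\
$P'$ & $12|3|4$ & $(4,10)$ & $(\lambda+v)+2v+0$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows give $\lambda=v$, so $z=2v$. The last two then give $5v=4v$. Hence $v=\lambda=z=0$, and $h(3,y)=0$ for $y\in\{0,2,4,6\}$. By \eqref{eq:sides} and \eqref{eq:reduce}, levels $2$ and $3$ vanish.

Finally, let $B=\{12,23,34,14\}$. The discrete partition gives $h(4,8)=0$. The network $(B\cup\{13\},13|2|4)$ has the same counts, so $\Phi(B,\{1,3\})=0$. The same holds for either side of any cycle cut, so $h(4,0)=0$. The network $(B,13|2|4)$ gives $h(4,4)=0$, so $v_4=0$ by \eqref{eq:range}. Level $4$ vanishes by \eqref{eq:slope}. This proves the lemma for $n=4$.

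\medskip
From now on $n\ge5$, $3\le k\le\lfloor n^2/4\rfloor$, and all levels below $k$ vanish.

\paragraph{STEP 6: $v_k=0$.}
We exhibit two networks with the same counts that share a union $S$ and its cut $B$ of size $k$. The union $S$ has at least two active nodes, all other unions have level less than $k$, and $y(S)$ takes two different even values. By (b), $\Phi(\cdot,S)$ is the same in both networks, and \eqref{eq:slope} then gives $v_k=0$.

For $k\in\{3,4,5,6\}$ take $S=\{1,2\}$. For $k=9$, which requires $n\ge6$, take $S=\{1,2,6\}$. The first network has the unions $S,\{3\},\{4\},\{5\}$, and the second has the unions $S,\{3,4\},\{5\}$. Any further nodes are singleton unions without links.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$k$ & Cut $B$ & Added in the first & Added in the second & Counts\\
\midrule
3 & $13,14,25$ & none & $34$ & $(3,2)$\\
4 & $13,14,24,25$ & none & $34$ & $(4,4)$\\
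5 & $13,14,23,24,25$ & none & $12,34$ & $(5,8)$\\
6 & all from $S$ to $\{3,4,5\}$ & none & $12,34$ & $(6,12)$\\
9 & all from $S$ to $\{3,4,5\}$ & $12,35$ & $12,16,26,34,35$ & $(10,32)$\\
\bottomrule
\end{tabular}
\end{center}
The counts follow from \eqref{eq:weight}. In each row, $y(S)$ is even and is larger by $2$ in the second network.

In the remaining cases $k\ge7$ and $k\ne9$, so $n\ge6$. Put $q=\max\{4,\lceil n/2\rceil\}$. Then $n-q\ge2$ and $k\le q(n-q)$. Choose $S\supseteq\{1,2\}$ of size $n-q$ and a partition of $\bS$ into $X\supseteq\{3,4\}$ and $Y\supseteq\{5,6\}$. Choose a cut $B$ of size $k$ that contains $13,15,24,26$. For the partition $\{S,X,Y\}$, the link $12$ has weight $4$, and $34$ and $56$ have weight $2$. So $B\cup\{12\}$ and $B\cup\{34,56\}$ have the same counts, while $y(S)$ equals $0$ and $4$ respectively.

\paragraph{STEP 7: $\Phi(B,S)=0$ for every cut of size $k$.}
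Suppose first that $k\le\lfloor(n-1)^2/4\rfloor$. There is a cut of size $k$ that contains two disjoint links and leaves a node inactive. By \eqref{eq:range} and Step~6, for $0\le\sigma\le k+2$ the value $h(k,\sigma)$ is $h(k,0)$ if $\sigma$ is even and $h(k,0)+z_k$ if $\sigma$ is odd.

Since $3\le k<\lfloor n^2/4\rfloor$, there is also a cut $B$ of size $k$, with $1,2\in S$, that contains $13,14,24$ but not $23$. Apply Step~3 with $j=3$. Here $u_1=2$ and $u_2=1$, so $\sigma_j\le k-1$ and the link $12$ has weight $3$. By \eqref{eq:split}, $h(k,\sigma_j)=h(k,\sigma_j+3)$, and so $z_k=0$. Step~3 applies to both sides of this cut and gives $\Phi(B,S)=\Phi(B,\bS)=h(k,0)$. By \eqref{eq:sides}, $h(k,0)=0$. Thus
\begin{equation}\label{eq:low}
h(k,\sigma)=0\qquad\text{for }0\le\sigma\le k+2,\quad\text{if }k\le\lfloor(n-1)^2/4\rfloor .
\end{equation}
The claim for an arbitrary cut now follows from \eqref{eq:split} and \eqref{eq:sides}.

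Suppose next that $k>\lfloor(n-1)^2/4\rfloor$, and let $B$ be any cut of size $k$. Every node is active. Since $n\ge5$, we have $k>n-1$, so the sides have sizes $a,b\ge2$, not both equal to $2$. By \eqref{eq:range}, $h(k,\sigma)=h(k,0)$ for every even $\sigma\in[0,ab+1]$. There are three cases.
\begin{itemize}
\item[-] Let $k<ab$. Choose non-adjacent $i'\in S$ and $j\in\bS$. In Step~3, $u_{i'}=1$ and $\sigma_j\le k-1\le ab-2$. If $\sigma_j$ is odd, some $i\in S$ has $u_i=2$, the link $ii'$ has weight $3$, and $\sigma_j+3\le ab+1$ is even. For either parity, \eqref{eq:split} gives $\Phi(B,S)=h(k,0)$. The same holds for $\bS$, so both values are zero by \eqref{eq:sides}.
\item[-] Let $k=ab$ be even. Then $\sigma_j=k$ on both sides, and we conclude in the same way.
\item[-] Let $k=ab$ be odd, so that $a,b\ge3$. Keeping $S$ and dividing $\bS$ into three unions gives counts $(k,2k)$. Dividing each of $S$ and $\bS$ into two unions gives the same counts. Every union here except $S$ has level less than $k$, so $\Phi(B,S)=0$.
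\end{itemize}
This proves the claim. In the first range of $k$ we have $z_k=0$, and in the second $y(S)$ is always even. By \eqref{eq:slope}, $\Phi(E,S)=0$ at level $k$ whenever $S$ has at least two active nodes.

\paragraph{STEP 8: Sets with one active node.}
Let $S$ have level $k$ and exactly one active node. Then $k\le n-1\le\lfloor(n-1)^2/4\rfloor$. Put $m=k(n-2)$ and $y=y(S)$. We have $y\le m$, and $y$ is even if $k=n-1$. By \eqref{eq:reduce} and Step~7, $\Phi(E,S)=h(k,y)$. In view of \eqref{eq:low}, it remains to prove
\begin{equation}\label{eq:goal}
h(k,y)=0\quad\text{whenever }k<y\le m,\text{ and $y$ is even or }k\le n-2 .
\end{equation}
Call a network \emph{null} if each of its unions $T$ either has level less than $k$, or has level $k$ and $y(T)=0$. By induction, \eqref{eq:reduce} and Step~7, $h$ is zero at the counts of a null network.

We use the following networks $H(a,p)$, for $a\ge1$, $p\ge0$ and $a+p\le n-3$. The unions are $\{1\}$, $\{2\}$ and $C=N\setminus\{1,2\}$. In $C$, there are $a$ nodes adjacent to both $1$ and $2$, and $p$ nodes adjacent to $1$ only. There are no other external links, and the links inside $C$ are arbitrary. With no links inside $C$ we have $\sigma=2a$. With all of them we have $\sigma=(2a+p)(n-2)-p$.

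All weights of links inside $C$ are at most $4$. Some node of $C$ is adjacent to neither $1$ nor $2$, so the weight $2$ occurs. If $p\ge1$ the weight $1$ also occurs, and if $p=0$ all weights are even. Hence $\sigma$ takes every integer value between its two extremes if $p\ge1$, and every even value between them if $p=0$. Note also that $\lfloor n/2\rfloor\le n-3$.

\smallskip
\emph{(i) The case $y=m$.} Take a star with $n-1$ links. Let $k$ of its leaves be singleton unions, and let all other nodes form one union. This network is null and has counts $(k,m)$.

\smallskip
\emph{(ii) The case $y<m$, excluding $y=m-1$ when $k$ is even.} Put $p=1$ if $k$ is odd, $p=0$ if $k$ and $y$ are even, and $p=2$ if $k$ is even and $y$ is odd. Put $a=(k-p)/2\ge1$. In each case $k+p\le n$, so $a+p=(k+p)/2\le n-3$. The networks $H(a,p)$ are null, because the singletons have levels $a+p<k$ and $a<k$, while $C$ has level $k$ and $y(C)=0$. Since $2a\le y\le m-p$, one of them has counts $(k,y)$.

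\smallskip
We are left with $k$ even and $y=m-1$. Then $y$ is odd, so $4\le k\le n-2$.

\smallskip
\emph{(iii) The case $y=m-1$, with $k$ even and $k\ge n-3$.} Put $a=k/2-1$, so that $a\ge1$ and $a+1\le n-3$. Add the link $12$ to $H(a,1)$. The levels become $k/2+1$, $k/2$ and $k-1$, so the network is null, and $\epsilon=k$. By \eqref{eq:weight}, the new link raises $\sigma$ by $(a+2)+(a+1)=k+1$. So $\sigma$ takes every integer value from $2k-1$ to
\[
(k-1)(n-2)-1+(k+1)=m+k-n+2 .
\]
This range contains $m-1$.

\smallskip
\emph{(iv) The case $y=m-1$, with $k$ even and $k\le n-4$.} Divide $N\setminus\{1\}$ into a set $K$ of size $k$ and a set $R$ of size at least $3$. Choose distinct $j,j'\in K$ and a two-element set $Y\subseteq K\setminus\{j,j'\}$. The unions are $\{1\}$, $Y$ and $X=(K\setminus Y)\cup R$.

For $t\in\{0,1\}$, let $E_t$ consist of all links with an endpoint in $K$, except for $t$ links from $j$ to $R$. Obtain $E_t'$ from $E_t$ by deleting $jj'$, which has weight $4$, and adding two links inside $R$, each of weight $2$. The counts do not change.

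All altered links lie inside $X$, so $\Phi(\cdot,X)$ does not change. The union $Y$ has level $2n-4$, its cut is unchanged, and every node is active for this cut. So $y(Y)$ rises by $2$, and by \eqref{eq:slope} $\Phi(\cdot,Y)$ rises by $v_{2n-4}$. The union $\{1\}$ has level $k$, and $y(\{1\})$ falls from $m-t$ to $m-t-2$. Hence (b) gives
\[
h(k,m-t)-h(k,m-t-2)=v_{2n-4}\qquad(t=0,1).
\]
By (i) and (ii), $h(k,m)=h(k,m-2)=h(k,m-3)=0$. The equation for $t=0$ gives $v_{2n-4}=0$. The equation for $t=1$ then gives $h(k,m-1)=0$.

\smallskip
This proves \eqref{eq:goal}. So level $k$ vanishes, and the induction is complete.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Define $\Phi(E,S)=\sum_{i\in S}\phi_i(E,\{S,\bS\})$. By SUI, $\Phi(E,S)=\sum_{i\in S}\phi_i(E,\Pi)$ for every partition $\Pi$ that has $S$ as a union. In Lemma~\ref{lem:sector}, condition (a) follows from RI and condition (b) from CS. Condition (c) follows from EN and from ET applied to the discrete partition. By that lemma and \eqref{eq:totals}, there is $(\alpha,\beta)$ such that $\phi$ and $\varphi^{(\alpha,\beta)}$ have the same sum over every union of every network. Lemma~\ref{lem:young} gives $\phi=\varphi^{(\alpha,\beta)}$. The pair is unique, since networks with counts $(1,0)$ and $(1,1)$ have total power $2\alpha$ and $2\alpha+\beta$.
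\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:sharp}]
For $n=3$, put $\phi_i=1$ if $d_i^{\ext}=2$, and $\phi_i=0$ otherwise. Axioms EN, RI, ET and SUI hold. Total power is $0$ if $\epsilon\le1$, is $1$ if $\epsilon=2$, and is $3$ if $\epsilon=3$. So CS holds. The index is not zero, but it vanishes whenever $\epsilon=1$. Hence it is not an $(\alpha,\beta)$-power index.

For the second claim, take the index that violates SUI in the proof of Theorem~\ref{thm:indep}. It is zero on networks with at least three unions. After a merger of two unions other than $S^i$, the value $\phi_i$ can be non-zero only if $S^i=\{i\}$ and $d_i=n-1$. In that case the proviso of UI is not met. So the index satisfies UI. It is not zero but has total power zero, so by \eqref{eq:totals} it is not an $(\alpha,\beta)$-power index.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:total}]
The difference of the two indices satisfies EN, RI, ET and SUI. Its total power is zero, so it satisfies CS. By Theorem~\ref{thm:main} it equals some $\varphi^{(\alpha,\beta)}$, and \eqref{eq:totals} forces $\alpha=\beta=0$.
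\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pos}]
If $\alpha,\beta\ge0$, then CM follows from \eqref{eq:totals} and the other axioms from Theorem~\ref{thm:suff}. Conversely, CM implies CS, so Theorem~\ref{thm:main} applies. Comparing the counts $(0,0)$, $(1,0)$ and $(1,1)$ gives $0\le2\alpha\le2\alpha+\beta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:three}]
The index $\varphi^{(\alpha,\beta)}$ satisfies the three axioms by Theorem~\ref{thm:suff} and \eqref{eq:totals}. Conversely, let $\phi$ satisfy them. The sum of $\phi$ over a union $S$ is $\Phi(E,S)=G(x(S),y(S))$. The empty graph with two unions gives $G(0,0)=2G(0,0)$, so $G(0,0)=0$. Conditions (a)--(c) of Lemma~\ref{lem:sector} therefore hold, and $\Phi=\alpha x+\beta y$ if $n\ge4$.

If $n=3$, the pair $(x(S),y(S))$ is one of $(0,0)$, $(1,0)$, $(1,1)$, $(2,0)$, $(2,2)$. Take the discrete partition. The two endpoints of a single link give $G(2,0)=2G(1,0)$. The two ends of a path with two links give $G(2,2)=2G(1,1)$. So again $\Phi=\alpha x+\beta y$, with $\alpha=G(1,0)$ and $\beta=G(1,1)-G(1,0)$. In both cases Lemma~\ref{lem:young} gives $\phi=\varphi^{(\alpha,\beta)}$.

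For independence, use the indices labeled (RI), (ET) and (CS) in the proof of Theorem~\ref{thm:indep}. The first two satisfy GCS, and the violations shown there need only three nodes. The third satisfies RI and ET but not GCS. Indeed, the two endpoints of a single link would give $G(2,0)=2$, while the center of a path with two links would give $G(2,0)=4$.
\end{proof}

\end{document}
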